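# Rules of Thumb for Identifying Smooth Redundancy Distributions from K-Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** When we sample a fraction $r$ of a large redundant data set, the *k-recall* is the share of the information with redundancy at least $k$ that still has redundancy at least $k$ in the sample. We ask whether the exact k-recalls determine the redundancy distribution. We answer this for *smooth* distributions: those with unbounded support whose local power-law exponent is bounded away from zero and has absolutely summable second differences. Competing distributions are unrestricted. Let $\eta_k$ be the fraction of information with redundancy at least $k$. We first prove that one sampling rate suffices if and only if $\sum_k(\eta_k/(k\eta_{k+1}))^2=\infty$. Thus one rate never identifies a Zipf distribution, and it identifies $\eta_k=(k!)^{-\nu}$ exactly when $\nu\ge1/2$. When the series converges, we parametrize all nonnegative solutions of the k-recall equations by measures on a circle. Finally, we show that no two rates identify all smooth distributions, whereas the three rates 20%, 50% and 80% do.

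## 1 Introduction

Random sampling affects rare and frequent information differently. Gatterbauer [6] measures this effect with the k-recalls $r_{u1},r_{u2},\dots$ of a sample. He shows that a power law with exponent $\gamma$ produces a plateau $r_{uk}\approx r^\gamma$, and he finds such plateaus in link and tag data. It is natural to try reading these curves backwards. Is the k-recall curve a fingerprint of the data? Can another distribution have exactly the k-recalls of a Zipf distribution? If so, *how many sampling rates do we need to tell them apart?*

This differs from the familiar problem of recovering a distribution from its sample distribution. A k-recall is only the ratio of a sample quantity to an original quantity, and neither is given. For finite support, we can recover the distribution by working down from the maximum redundancy. For unbounded support there is no place to start, and the answer depends on the tail.

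**Main contributions.** For smooth distributions (Section 2), which include the three power laws of [6], we prove the following. (1) One recall identifies the distribution exactly when an explicit series diverges. (2) Otherwise, the nonnegative solutions of the k-recall equations correspond to the measures on a circle. To our knowledge, this was known only for constant k-recall [10]. (3) Three recalls, and no fewer, can be fixed in advance so as to identify every smooth distribution. We also give a sufficient condition for identification that needs no smoothness. All proofs are in the appendix.

## 2 Basic notions

We describe a redundancy distribution by its *layers* $1=\eta_1\ge\eta_2\ge\cdots\to0$, and write $\alpha_k=\eta_k-\eta_{k+1}$. A *recall* is a sampling rate $r\in(0,1)$, and we put $t=1-r$. In the large-data limit of [6, Prop. 2], each copy of a piece of information is kept independently with probability $r$. Conditioning on the position $j$ of the $k$-th kept copy gives the equations that define k-recall:

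$$r_{uk}\,\eta_k=\sum_{j\ge k}\binom{j-1}{k-1}r^kt^{j-k}\,\eta_j .\tag{1}$$

Here $r_{uk}$ is defined whenever $\eta_k>0$. A set of recalls *identifies* $\boldsymbol\eta$ if no other distribution has the same k-recalls, defined for the same $k$, at each of these recalls.

Write $\nabla f(k)=f(k+1)-f(k)$. For unbounded support, let

$$\lambda_k=\frac{k\,\eta_{k+1}}{\eta_k},\qquad \gamma_k=k-\lambda_k=\frac{k\,\alpha_k}{\eta_k}.$$

We call $\gamma_k$ the *local exponent*. The distribution is **smooth** if

$$\inf_k\gamma_k>0\qquad\text{and}\qquad\sum_k|\nabla^2\gamma_k|<\infty .$$

In that case $q_k=\nabla\lambda_k$ converges. Its limit is $q=\lim\eta_{k+1}/\eta_k\in[0,1]$, the *decay ratio*. The *period* of a recall $r$ is

$$\ell_r=\int_0^{1-r}\frac{du}{1-qu}=\begin{cases}-\frac1q\ln(1-q+qr)&\text{if }q>0,\\[2pt] 1-r&\text{if }q=0.\end{cases}$$

Smoothness is only ever required of $\boldsymbol\eta$, never of its competitors.

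## 3 Identification from one recall

We begin with a test that can be applied to the k-recalls themselves.

**Proposition 1 (A general sufficient condition).** *A recall $r$ identifies every distribution that has finite support or satisfies $\sum_k r^k/r_{uk}=\infty$.*

For smooth distributions, the exact criterion is the following.

**Theorem 1 (Threshold).** *Let $\boldsymbol\eta$ be smooth and $r\in(0,1)$. Then $r$ identifies $\boldsymbol\eta$ if and only if*

$$\boxed{\ \sum_k\lambda_k^{-2}=\infty\ }$$

*If the series converges, the distributions with the same k-recalls at $r$ form an infinite-dimensional convex set.*

The proof reads (1) as a Markov chain that moves up through the layers. In a suitable coordinate $\Phi$, the *phase*, each step has mean exactly $\ell_r$, and the total noise is governed by $\sum\lambda_k^{-2}$. If this sum is finite, the chain retains a memory of its phase modulo $\ell_r$, and a periodic ripple can be hidden in the layers. Otherwise the memory is lost.

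**Rule of thumb 1 (Square-root factorial rule).** *For a smooth distribution, whether one recall suffices does not depend on which recall we use. Among the layers $\eta_k=(k!)^{-\nu}$ with $\nu>0$, it suffices exactly when they decay at least as fast as $1/\sqrt{k!}$.*

## 4 The shape of the ambiguity

Fix the k-recalls of $\boldsymbol\eta$ at $r$. A *solution* is any nonnegative sequence $\boldsymbol\eta'$ that satisfies (1) with these same numbers $r_{uk}$. The competitors of $\boldsymbol\eta$ are the solutions that start at 1, are nonincreasing, and tend to 0.

**Theorem 2 (All solutions).** *Let $\boldsymbol\eta$ be smooth with $\sum\lambda_k^{-2}<\infty$. There is an increasing sequence $\Phi=\Phi_r$ with $\nabla\Phi(k)\sim1/\lambda_k$ such that, for every solution $\boldsymbol\eta'$, the vague limit*

$$\mu=\lim_{n\to\infty}\sum_j\frac{\eta'_j}{\lambda_j\eta_j}\,\delta_{\Phi(j)-n\ell_r}$$

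*exists on $\mathbb R$. The map $\boldsymbol\eta'\mapsto\mu$ is a linear bijection from the cone of solutions onto the cone of locally finite $\ell_r$-periodic measures. It sends $\boldsymbol\eta$ to Lebesgue measure.*

For a smooth power law, $\Phi(k)\sim\ln k$ and $\ell_r=\ln(1/r)$. The hidden ripple then repeats, asymptotically, whenever redundancy grows by the factor $1/r$. The proof converts each solution into a monotone function and takes limits of its translates.

## 5 Identification from two and three recalls

A ripple that hides from two recalls must fit both of their periods.

**Theorem 3 (Several recalls).**

*(a) Two distinct recalls $r,s$ identify a smooth distribution if its decay ratio is $q=0$, or if $\ell_r/\ell_s$ is irrational.*

*(b) For every pair of recalls there is a geometric, hence smooth, distribution that the pair does not identify.*

*(c) Any three distinct rational recalls in arithmetic progression identify every smooth distribution.*

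The case $q=0$ needs a separate argument, because the two periods may be commensurable. We show that the two phases then drift apart without bound. Part (c) uses algebraic conjugates to show that no $q>0$ makes all three periods commensurable.

**Rule of thumb 2 (20-50-80 rule).** *The exact k-recalls at 20%, 50% and 80% identify every smooth redundancy distribution. No two recalls do.*

## 6 Examples and finite data sets

**Examples.** The three power laws of [6] are $\eta_k=(2k-1)^{-\gamma}$, $\alpha_k\propto k^{-\gamma-1}$ and $\eta_k=k^{-\gamma}$, with $\gamma>0$. Each has $\gamma_k=\gamma+a/k+O(k^{-2})$ for a constant $a$, and so is smooth. The invariant family of [6] with $0<\tau<1$ has $\gamma_k=\tau$. The other rows below are smooth by direct expansion.

| Layers | $\lambda_k\sim$ | One recall suffices | Two distinct recalls suffice |
|---|---|---|---|
| The power laws above | $k$ | never | if $\ln r/\ln s\notin\mathbb Q$ |
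| $k^{-\gamma}q^{k-1}$, $\gamma\ge0$, $0<q<1$ | $qk$ | never | if $\ell_r/\ell_s\notin\mathbb Q$ |
| $(k!)^{-\nu}$, $0<\nu<1/2$ | $k^{1-\nu}$ | never | always |
| $(k!)^{-\nu}$, $\nu\ge1/2$ | $k^{1-\nu}$ | always | always |

**Finite data sets.** Cap all redundancies at $N$. By (1) and Hoeffding's inequality, this lowers $r_{uk}$ by at most $\mathbf P[\mathrm{Bin}(N,r)<k]\le e^{-2\varepsilon^2N}$ for $k\le(r-\varepsilon)N$. Now cap both a Zipf distribution and a competitor from Theorem 1. Their k-recalls agree to within $e^{-2\varepsilon^2N}$ on this whole range, although the differences between their layers do not shrink with $N$.

## 7 Related Work

K-recall and its forward analysis are due to Gatterbauer [6]. His invariant family consists of the Sibuya distributions [12]. His conjecture that there are no other invariants already follows from work on quasi-stationary distributions ([2], [10, Cor. 8]), and we do not claim it.

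The closest result is that of Maillard [10], who extends a formula of Kesten and Spitzer [14] to all nonnegative eigenmeasures of subcritical branching processes. For constant k-recall $r^\tau$ with $0<\tau<1$, an index shift turns (1) into his eigenmeasure equation for the pure death chain. His Theorem 11 then gives the circle of Theorem 2. His proof uses a functional equation for generating functions, which is unavailable for general $r_{uk}$. For the pure death chain, we extend the classification to the k-recalls of every smooth distribution and find exactly where the ambiguity disappears.

Rafler [11] recovers a distribution from the conditional law of the original count given the thinned count, using two adjacent diagonals of that kernel. K-recall supplies only the main diagonal of the analogous kernel.

Several of our tools have precedents. Commuting a gradient through a Markov kernel underlies Siegmund duality [13] and the intertwinings of Chafaï and Joulin [3]. Identity (5) below is a covariance identity of Stein type [4]. The ordering arguments come from total positivity [8]. Keller, Kersting and Rösler [9] straighten growing chains by a change of coordinate and distinguish finite from infinite accumulated noise. Our main technical step is Lemma 1, a comparison whose error telescopes along every path.

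## 8 Discussion and Outlook

For smooth distributions, one k-recall curve is a fingerprint only when the tail is very light, while three suitably chosen curves always are. Our results concern exact k-recalls and give no stability bounds for noisy ones. We have not determined which individual distributions escape two recalls with commensurable periods. We also do not know whether the 20-50-80 rule holds without smoothness.

## References

1. D. G. Austin. A sample function property of martingales. *Ann. Math. Statist.* 37, 1966.
2. J. A. Cavender. Quasi-stationary distributions of birth-and-death processes. *Adv. Appl. Probab.* 10, 1978.
3. D. Chafaï, A. Joulin. Intertwining and commutation relations for birth–death processes. *Bernoulli* 19, 2013.
4. M. Ernst, G. Reinert, Y. Swan. First order covariance inequalities via Stein's method. arXiv:1906.08372.
5. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
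6. W. Gatterbauer. Rules of thumb for information acquisition from large and redundant data. arXiv:1012.3502.
7. P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
8. S. Karlin. *Total Positivity*. Stanford University Press, 1968.
9. G. Keller, G. Kersting, U. Rösler. On the asymptotic behaviour of discrete time stochastic growth processes. *Ann. Probab.* 15, 1987.
10. P. Maillard. The λ-invariant measures of subcritical Bienaymé–Galton–Watson processes. *Bernoulli* 24, 2018. Numbering as in arXiv:1508.00845.
11. M. Rafler. General thinning characterizations of distributions and point processes. arXiv:1704.07573.
12. M. Sibuya. Generalized hypergeometric, digamma and trigamma distributions. *Ann. Inst. Statist. Math.* 31, 1979.
13. D. Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* 4, 1976.
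14. F. Spitzer. Two explicit Martin boundary constructions. *Lecture Notes in Math.* 31, 1967.

# A Nomenclature

| Symbol | Meaning |
|---|---|
| $K(k,j)$ | $\binom{j-1}{k-1}r^kt^{j-k}\eta_j/(r_{uk}\eta_k)$ for $j\ge k$, and 0 otherwise |
| $X_n$, $X$ | Markov chain with kernel $K$, and $X=X_1$ |
| $\mathbf P_k$, $\mathbf E_k$ | law and expectation when $X_0=k$ |
| $m_k$ | mean jump $\mathbf E_k[X-k]$ |
| $B(k,j)$ | $\mathbf P_{k+1}[X>j]-\mathbf P_k[X>j]$ |
| $w_k$ | $1-tq_k$ |
| $v(k)$ | $\sum_{i\ge k}\lvert\nabla q_i\rvert$ |

The letters $c,C$ denote positive constants that do not depend on the state or the time. We use two published martingale facts.

- **Austin's theorem [1].** An $L^1$-bounded martingale has an almost surely finite sum of squared increments.
- **Conditional Borel–Cantelli [7, Ch. 2].** For adapted $Z_n\in[0,1]$, the series $\sum Z_n$ and $\sum\mathbf E[Z_n\mid\mathcal F_{n-1}]$ almost surely converge or diverge together.

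# B Details Section 3 (one recall)

## B.1 The chain and the proof of Prop. 1

Assume unbounded support. By (1), $K$ is stochastic, with $K(k,k)=r^k/r_{uk}<1$. Hence $X_n\to\infty$ almost surely. Each row of $K$ has exponential tails. A nonnegative sequence $\boldsymbol\eta'$ is a solution exactly when $h=\eta'/\eta$ is *harmonic*, meaning $Kh=h$.

Direct calculation gives, for $j\ge k$,

$$(j+1-k)K(k,j+1)=t\lambda_jK(k,j),\qquad m_kK(k+1,j)=(j-k)K(k,j).\tag{2}$$

By the second identity, $K(k+1,j)/K(k,j)$ is nondecreasing in $j$. The same holds for $K^n$ by the Cauchy–Binet formula. In particular, the chain is stochastically monotone, and

$$\mathbf P_k[X>n]\,/\,\mathbf P_i[X>n]\ \text{ is nondecreasing in }n\text{ for }i\le k.\tag{3}$$

A harmonic function on $[k_0,\infty)$ extends uniquely downwards by $h(k)=\mathbf E_k[h(X)\mid X>k]$, which is finite by (2). The extension preserves nonnegativity, boundedness and constancy. We may therefore discard finitely many states.

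*Proof (Prop. 1).* For finite support, $r_{uk}>r^k$ below the maximum redundancy. Thus (1) determines the layers from the top down, up to a factor that is fixed by $\eta_1=1$.

Otherwise, let $\boldsymbol\eta'$ have the same k-recalls. So does $\bar{\boldsymbol\eta}=(\boldsymbol\eta+\boldsymbol\eta')/2$. We use the chain of $\bar{\boldsymbol\eta}$, for which $h=\eta/\bar\eta\in[0,2]$ is harmonic. Put $A_n(i)=\mathbf E_i[h(X)\mid X>n]$, and let $I_n$ be the convex hull of $\{A_n(i):i\le n\}$. Then $h(n)=A_n(n)\in I_n$. For $i<n$,

$$A_{n-1}(i)=p\,h(n)+(1-p)A_n(i),\qquad p=\mathbf P_i[X=n\mid X\ge n].$$

By (3), $p\ge p_n:=r^n/r_{un}$. Hence $I_{n-1}\subseteq p_nh(n)+(1-p_n)I_n\subseteq I_n$, and so $|I_n|\le2\prod_{j>n}(1-p_j)=0$. All the $I_n$ are therefore the same point, and $h\equiv h(1)=1$. □

## B.2 Comparing the chain with its gradient

From now on, $\boldsymbol\eta$ is smooth. Since $w_i\to1-tq\in[r,1]$, we can work on states $k\ge k_0$ with $r/2\le w_k\le2$.

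Summation by parts gives $\nabla Kf=B\nabla f$ for nondecreasing $f$ with $Kf$ finite, and for differences of such functions. Applying this to indicators yields

$$B^n(k,j)=\mathbf P_{k+1}[X_n>j]-\mathbf P_k[X_n>j]\in[0,1].\tag{4}$$

**Lemma 1 (Telescoping comparison).** *There is a nonincreasing sequence $V\to0$ such that, for all $j\ge k\ge k_0$ and $n\ge1$,*

$$\left|\ln\frac{\lambda_kB^n(k,j)}{\lambda_jK^n(k,j)}\right|\le V(k)-V(j).$$

*Proof.* For $i,j\ge k$ let

$$H_k(i,j)=\mathrm{Cov}_k(1_{X>i},1_{X>j})=\mathbf P_k[X\le\min(i,j)]\;\mathbf P_k[X>\max(i,j)].$$

Put $U(x)=x-k-t\lambda_x$, so that $\nabla U=w$. The first identity in (2) telescopes to $\sum_{x=k}^jU(x)K(k,x)=-t\lambda_jK(k,j)$. Thus $\mathbf E_kU(X)=0$ and $\mathrm{Cov}_k(U(X),1_{X>j})=t\lambda_jK(k,j)$. The second identity gives $\mathrm{Cov}_k(X,1_{X>j})=m_kB(k,j)$. Expanding $U(X)$ and $X$ in indicators, we obtain

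$$t\lambda_jK(k,j)=\sum_{i\ge k}w_iH_k(i,j),\qquad m_kB(k,j)=\sum_{i\ge k}H_k(i,j).\tag{5}$$

Let $\pi_{kj}$ be the probability measure proportional to $H_k(\cdot,j)$, and write $\pi_{kj}(f)$ for the mean of $f$. As $B(k,k)=K(k,k)$, (5) gives

$$\pi_{kk}(w)=\frac{t\lambda_k}{m_k},\qquad\frac{\lambda_kB(k,j)}{\lambda_jK(k,j)}=\frac{\pi_{kk}(w)}{\pi_{kj}(w)}.\tag{6}$$

We claim that $\pi_{kk}\le\pi_{kj}\le\pi_{jj}$ in stochastic order. The ratio $\pi_{kj}(i)/\pi_{kk}(i)$ is proportional to $\mathbf P_k[X\le i]/\mathbf P_k[X>i]$ for $i\le j$, and is constant for $i\ge j$. The ratio $\pi_{jj}(i)/\pi_{kj}(i)$ vanishes for $i<j$, and is proportional to $\mathbf P_j[X>i]/\mathbf P_k[X>i]$ for $i\ge j$. Both ratios are nondecreasing, the second by (3). This proves the claim.

Since $v$ and $v\pm w$ are nonincreasing,

$$|\pi_{kk}(w)-\pi_{kj}(w)|\le\pi_{kk}(v)-\pi_{kj}(v)\le\pi_{kk}(v)-\pi_{jj}(v).$$

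With (6) and $w\ge r/2$, this proves the case $n=1$ for $V(k)=\frac2r\pi_{kk}(v)\le\frac2rv(k)$. Multiplying along paths and summing gives the general case. □

**Lemma 2 (Transfer).** *There is a linear bijection $h\mapsto\psi_h$ from the nonnegative harmonic functions onto the nonnegative solutions of $B\psi=\psi$. It is characterized by*

$$e^{-V}h\le\lambda\psi_h\le e^Vh.$$

*The function $\Phi_h(k)=\sum_{k_0\le j<k}\psi_h(j)$ satisfies $K\Phi_h=\Phi_h+\kappa_h$ for a constant $\kappa_h\ge0$.*

*Proof.* By Lemma 1, $B(e^{-V}h/\lambda)\ge e^{-V}h/\lambda$ and $B(e^Vh/\lambda)\le e^Vh/\lambda$. Hence $B^n(e^{-V}h/\lambda)$ increases to a solution $\psi_h$ with the stated bounds. Symmetrically, given $\psi$, the sequence $K^n(e^{-V}\lambda\psi)$ increases to a harmonic $h$ satisfying the same bounds.

For fixed $k,j$, both $K^n(k,j)$ and $B^n(k,j)$ tend to 0. So if two nonnegative fixed functions of either kernel satisfy $f\le(1+\varepsilon)f'$ outside a finite set, they satisfy it everywhere. This gives uniqueness in both directions, and hence bijectivity and linearity.

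By (5), $m_kB(k,j)\ge H_k(k,j)=K(k,k)\mathbf P_k[X>j]$, so $K\Phi_h$ is finite. Finally, $\nabla K\Phi_h=B\psi_h=\nabla\Phi_h$. □

We define the **phase** as $\Phi=\Phi_1$ and put $\ell=\kappa_1$. Then $\nabla\Phi(k)\sim1/\lambda_k$, and $\Phi\to\infty$ because $\lambda_k\le k$. The process

$$M_n=\Phi(X_n)-n\ell$$

is a martingale. Call a step from $k$ *typical* if $m_k/2\le X-k\le2m_k$.

**Lemma 3 (One step).** *Suppose $\lambda_k\to\infty$. For $k_0$ large enough:*

*(a) $m_k\sim t\lambda_k/(1-tq)$, $\ \mathrm{Var}_kX\le C\lambda_k$, and $\mathrm{Var}_k\Phi(X)\le C\,\mathbf E_k[1/\lambda_X]$.*

*(b) A step is typical with probability at least $1-C/\lambda_k\ge1/2$. For $k\le j\le k+2m_k$, we have $\lambda_j\asymp\lambda_k$ and $K(k,j)\le C\lambda_k^{-1/2}$.*

*(c) $\ell=\ell_r$.*

*Proof.* (a) The mean follows from (6). By (5) and the symmetry and positivity of $H_k$,

$$\mathrm{Var}_kf(X)=\sum_{i,j}H_k(i,j)\nabla f(i)\nabla f(j)\le\sum_{i,j}H_k(i,j)(\nabla f(j))^2\le C\,\mathbf E_k[\lambda_X(\nabla f(X))^2].$$

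Apply this to $f=\Phi$ and to $f(x)=x$, using $t\,\mathbf E_k\lambda_X=m_k$.

(b) The first claim is Chebyshev's inequality. The second follows from $\lambda_j=\lambda_k+(q+o(1))(j-k)$, which holds uniformly in $j\ge k$. For the third, (5) gives $t\lambda_jK(k,j)\le2\,\mathrm{Cov}_k(X,1_{X>j})\le C\sqrt{\lambda_k}$.

(c) As $k\to\infty$, $(X-k)/\lambda_k\to t/(1-tq)$ in probability. Therefore

$$\Phi(X)-\Phi(k)\to\int_0^{t/(1-tq)}\frac{dx}{1+qx}=\ell_r$$

in probability. The left side has mean $\ell$ and variance tending to 0. □

## B.3 Proof of Theorem 1 (convergent series)

Let $S(k)=\sum_{j\ge k}\lambda_j^{-2}<\infty$. Then $\lambda_k\to\infty$, and typical steps give $S(k)-KS(k)\ge c/\lambda_k$. Summing along the chain,

$$\mathbf E_k\sum_{n\ge0}1/\lambda_{X_n}\le CS(k).\tag{7}$$

By Lemma 3(a), $M_n$ converges almost surely and in $L^2$ to a limit $W$, with

$$\mathbf E_k(W-\Phi(k))^2=\mathbf E_k\sum_n(M_{n+1}-M_n)^2\le CS(k)\to0.\tag{8}$$

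For an $\ell$-periodic function $G$ with Lipschitz constant $L$, define

$$g(k)=\mathbf E_kG(W)=\lim_nK^n(G\circ\Phi)(k).$$

This function is bounded and harmonic. Since $|\nabla K^n(G\circ\Phi)|\le LB^n\nabla\Phi=L\nabla\Phi$, we have $|\nabla g(k)|\le C/\lambda_k$. By (8), $g(k)-G(\Phi(k))\to0$. As $\Phi\to\infty$ and $\nabla\Phi\to0$, the linear map $G\mapsto g$ is injective.

Extend $g$ to all $k\ge1$, subtract a constant so that $g(1)=0$, and put $\eta'_k=\eta_k(1+\varepsilon g(k))$. Using $\eta_{k+1}/\lambda_k=\eta_k/k$,

$$\eta'_k-\eta'_{k+1}=\alpha_k(1+\varepsilon g(k))-\varepsilon\eta_{k+1}\nabla g(k)\ge\frac{\eta_k}k\big(\gamma_k(1-C|\varepsilon|)-C|\varepsilon|\big).$$

For small $|\varepsilon|$ this is positive for every $k$, because $\inf\gamma_k>0$. So $\boldsymbol\eta'$ is a distribution with the same k-recalls. The available directions $g$ form an infinite-dimensional space. □

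## B.4 Proof of Theorem 1 (divergent series)

Suppose first that $\liminf\lambda_k<\infty$. Choose $1<p<1/t$. For large $k$ we have $\lambda_{k+i}\le\lambda_k+pi$ for all $i\ge0$, so (2) gives

$$\frac1{K(k,k)}=\sum_{d\ge0}\frac{t^d}{d!}\lambda_k\cdots\lambda_{k+d-1}\le(1-tp)^{-\lambda_k/p}.$$

Thus $\sum K(k,k)=\infty$, and Prop. 1 applies.

Now assume $\lambda_k\to\infty$. We show that every nonnegative harmonic function is constant.

**Step 1: $\sum_n1/\lambda_{X_n}=\infty$ almost surely.** The variables $\min(1,\sum_{X_n\le j<X_{n+1}}\lambda_j^{-2})$ have infinite sum. By Lemma 3(b), their conditional means are at most $C/\lambda_{X_n}$. Conditional Borel–Cantelli gives the claim.

**Step 2: two copies of the chain meet.** Couple chains $X_n\le Y_n$ as follows. From $x<y$, they jump together to $j$ with probability $\min(K(x,j),K(y,j))$. Otherwise they jump independently, according to the two normalized remainders. After meeting they stay together. The likelihood ratio is monotone, so the first remainder lies to the left of the second and the order is preserved.

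Hence $D_n=\Phi(Y_n)-\Phi(X_n)$ is a nonnegative martingale. Let $Z_{n+1}=1$ if the chains first meet at time $n+1$, and let $Z_{n+1}=\min(1,(D_{n+1}-D_n)^2)$ otherwise. By Austin's theorem, $\sum Z_n<\infty$ almost surely.

We claim that $\mathbf E[Z_{n+1}\mid\mathcal F_n]\ge c/\lambda_x$ when $x=X_n<Y_n$ and $x$ is large. This is clear if the meeting probability is at least $1/2$. Otherwise, condition on not meeting and on $Y_{n+1}$. The law of $X_{n+1}$ is then at most $2K(x,\cdot)$.

The event $|D_{n+1}-D_n|\le\varepsilon\lambda_x^{-1/2}$ confines $\Phi(X_{n+1})$ to an interval of length $2\varepsilon\lambda_x^{-1/2}$. This allows at most $C\varepsilon\sqrt{\lambda_x}+1$ typical destinations. By Lemma 3(b), the event has conditional probability at most $C\varepsilon+o(1)$. For a small fixed $\varepsilon$ this is below $1/2$, which proves the claim.

On the event that the chains never meet, Step 1 and conditional Borel–Cantelli would give $\sum Z_n=\infty$. So they meet almost surely, and

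$$\|K^n(k,\cdot)-K^n(k_0,\cdot)\|_{\mathrm{TV}}\to0\qquad(k\ge k_0).\tag{9}$$

**Step 3: nonnegative harmonic functions.** Let $h\ge0$ be harmonic and possibly unbounded. Let $a_n$ be an integer median of $K^n(k_0,\cdot)$, so that $a_n\to\infty$. Fix $k$, and for large $n$ put $\rho_n=K^n(k+1,a_n)/K^n(k,a_n)$. Monotonicity of the likelihood ratio gives

$$\frac{\mathbf P_{k+1}[X_n\le a_n]}{\mathbf P_k[X_n\le a_n]}\le\rho_n\le\frac{\mathbf P_{k+1}[X_n\ge a_n]}{\mathbf P_k[X_n\ge a_n]},$$

so $\rho_n\to1$ by (9).

Split $h=h_n^++h_n^-$, where $h_n^+=K^n(h1_{[a_n,\infty)})$. The same monotonicity gives

$$h_n^+(k+1)\ge\rho_nh_n^+(k),\qquad h_n^-(k+1)\le\rho_nh_n^-(k).$$

Since $0\le h_n^\pm\le h$, we can take pointwise limits along a subsequence. This writes $h$ as the sum of a nondecreasing and a nonincreasing nonnegative function. So $h$ has a limit in $[0,\infty]$.

Fatou's lemma applied to $h(k)=\mathbf E_kh(X_n)$ shows that the limit is finite. Then $h$ is bounded, and bounded convergence shows that it equals its limit everywhere. □

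# C Details Section 4 (all solutions)

*Proof (Theorem 2).* We use $W$ and (8) from B.3. The values of $\Phi$ below $k_0$ are immaterial.

**From measures to solutions.** Let $\mu$ be locally finite and $\ell$-periodic, with distribution function $F$, so that $F(x+\ell)=F(x)+\kappa$ for some $\kappa$. Put $f(k)=\mathbf E_kF(W)$. By stochastic monotonicity, $f$ is nondecreasing. By the Markov property, $Kf=f+\kappa$. Hence $B\nabla f=\nabla f$, and Lemma 2 gives a unique harmonic $h\ge0$ with $\psi_h=\nabla f$.

Let $x$ be a continuity point of $F$, and put $k_n(x)=\min\{k:\Phi(k)\ge x+n\ell\}$. By (8) and the linear growth of $F$,

$$f(k_n(x))-n\kappa=\mathbf E_{k_n(x)}F(W-n\ell)\to F(x).$$

Thus $\sum_j\psi_h(j)\delta_{\Phi(j)-n\ell}\to\mu$ vaguely. Since $\psi_h=(1+o(1))h/\lambda$, this is the limit stated in the theorem. In particular, the linear map $\mu\mapsto h$ is injective. For $F(x)=x$ we get $f=\Phi$ and $h=1$.

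**Every solution arises in this way.** Given a harmonic $h\ge0$, put $b=\kappa_h/\ell$ and $g=\Phi_h-b\Phi$. Then $g$ is harmonic. We first show that it is bounded.

Start the chain at $k<j$, and let $T=\min\{n:X_n\ge j\}$. Optional stopping and monotone convergence give

$$\Phi_h(j)-\Phi_h(k)\le\kappa_h\mathbf E_kT=b\,\big(\mathbf E_k\Phi(X_T)-\Phi(k)\big).$$

The overshoot $\Phi(X_T)-\Phi(j)$ is at most $\ell+(\sum_n(M_{n+1}-M_n)^2)^{1/2}$, whose mean is bounded by (8). Hence $g(j)\le g(k)+C$ for all $j>k$, and $g$ is bounded above. The reverse Fatou lemma then gives $g(k_0)\le\limsup_jg(j)\le g(k)+C$. So $g$ is also bounded below.

Put $G_n(x)=g(k_n(x))$. These functions are uniformly bounded, and $G_n(x)+bx$ is nondecreasing up to a locally uniform $o(1)$. Helly's selection theorem [5, Ch. VIII] gives a subsequence and a bounded right-continuous $G$ such that $G(x)+bx$ is nondecreasing and $G_n(x_n)\to G(x)$ whenever $x_n$ tends to a continuity point $x$.

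Apply this to $g(k_n(x))=\mathbf E_{k_n(x)}g(X)$. The phase increment tends to $\ell$ in probability, so $G(x)=G(x+\ell)$ outside a countable set. By right-continuity, $G$ is $\ell$-periodic.

By Lemma 1 and (4), $K^n(k,j)\le e^{V(k)}\lambda_k/\lambda_j$. Hence $\limsup_n\mathbf P_k[M_n\in I]\le C\lambda_k|I|$ for every bounded open interval $I$, and $W$ has no atoms. Along the subsequence, therefore,

$$g(k)=\mathbf E_kG_n(M_n)\to\mathbf E_kG(W).$$

So $\Phi_h(k)=\mathbf E_kF(W)$ with $F(x)=G(x)+bx$, which is the distribution function of a periodic measure. □

# D Details Section 5 (two and three recalls)

## D.1 Drift of the phase

**Lemma 4 (Drift).** *Let $\boldsymbol\eta$ be smooth with $q=0$ and $\sum\lambda_k^{-2}<\infty$. If $r\ne s$, then $\Phi_r-\Phi_s$ is unbounded.*

*Proof.* We work at recall $r$, where $\ell=t$. Define

$$\Theta(k)=\sum_{j<k}\frac1{\lambda_j}-\frac t2\ln\lambda_k,\qquad Q(k)=\sum_{j<k}\frac{q_j^2}{\lambda_j}.$$

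We first show that $\Phi_r=\Theta+O(1+Q)$. For the step from $k=X_n$ to $k'=X_{n+1}$, put

$$\xi_n=\frac{k'-k-m_k}{\lambda_k},\qquad d_n=v(k)-v(k'),\qquad e_n=v(k)-\pi_{kk}(v).$$

Since $\pi_{kk}(i)=\mathbf P_k[X>i]/m_k$ and $u\le2+(u-1)^2$,

$$e_n\le\mathbf E_k\Big[\frac{X-k}{m_k}\big(v(k)-v(X)\big)\Big]\le2\big(v(k)-Kv(k)\big)+C/\lambda_k.$$

The $\xi_n$ are martingale differences with conditional variance at most $C/\lambda_{X_n}$. By (7) and telescoping, the following hold almost surely:

- the series $\sum\xi_n$ converges;
- the series $\sum(\xi_n^2+d_n+e_n+1/\lambda_{X_n})$ converges;
- all but finitely many steps are typical.

Fix such a path and a late step, and put $y=(k'-k)/\lambda_k\asymp1$. From (6) and $|\pi_{kk}(w)-w_k|\le e_n$,

$$y=t+t^2q_k+\xi_n+O(q_k^2+e_n).$$

For $k\le j\le k'$ we have $\lambda_j=\lambda_k+(q_k+O(d_n))(j-k)$. Taylor expansion gives

$$\begin{aligned}\Theta(k')-\Theta(k)&=y-\tfrac12q_ky^2-\tfrac t2q_ky+O(q_k^2+d_n+1/\lambda_k)\\&=t+\xi_n+O(q_k^2+\xi_n^2+d_n+e_n+1/\lambda_k).\end{aligned}$$

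Also $q_k^2\le C(Q(k')-Q(k)+d_n)$. Summing over the steps yields $\Theta(X_n)=nt+O(1+Q(X_n))$. On almost every such path, $\Phi_r(X_n)=nt+O(1)$ as well. Both functions vary by $O(1)$ within a typical step, so $\Phi_r=\Theta+O(1+Q)$ at all states.

Next, $q_j/\lambda_j=\nabla\ln\lambda_j+O(\lambda_j^{-2})$. Summation by parts gives

$$Q(k)=q_k\ln\lambda_k-\sum_{j<k}(\nabla q_j)\ln\lambda_{j+1}+O(1).$$

Let $k\to\infty$ through the indices with $\lambda_k=\max_{j\le k}\lambda_j$. Since $q_k\to0$ and $\sum|\nabla q_j|<\infty$, dominated convergence gives $Q(k)=o(\ln\lambda_k)$. Applying the expansion at both recalls, we find along these indices

$$\Phi_r(k)-\Phi_s(k)=\Big(\frac{r-s}2+o(1)\Big)\ln\lambda_k.\qquad\square$$

## D.2 Proof of Theorem 3(a)

By Theorem 1, we may assume $\sum\lambda_k^{-2}<\infty$. Let $\boldsymbol\eta'$ have the same k-recalls at $r$ and at $s$, and let $\mu_r,\mu_s$ be its measures from Theorem 2.

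Suppose $k_n\to\infty$, with $\Phi_r(k_n)\to a$ modulo $\ell_r$ and $\Phi_s(k_n)\to b$ modulo $\ell_s$. Then

$$\sum_j\frac{\eta'_j}{\lambda_j\eta_j}\,\delta_{\Phi_r(j)-\Phi_r(k_n)}\to\mu_r(a+\cdot).$$

Since $\nabla\Phi_r\sim\nabla\Phi_s$, replacing $\Phi_r$ by $\Phi_s$ moves the atoms in any bounded window by $o(1)$. Therefore

$$\mu_r(a+\cdot)=\mu_s(b+\cdot).\tag{10}$$

Such a sequence exists by compactness, so $\mu_r$ has both periods $\ell_r$ and $\ell_s$. If their ratio is irrational, $\mu_r$ is translation invariant.

If the ratio is rational and $q=0$, let $\Lambda$ be a common integer multiple of the two periods. The sequence $\Phi_r-\Phi_s$ is unbounded by Lemma 4, and its increments tend to 0. So every real $x$ is one of its limit points modulo $\Lambda$. Passing to a subsequence on which $\Phi_s$ also converges modulo $\Lambda$, (10) gives $\mu_r(x+\cdot)=\mu_s$. As $x$ is arbitrary, $\mu_r$ is again translation invariant.

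In both cases $\mu_r$ is a multiple of Lebesgue measure. By Theorem 2, $\boldsymbol\eta'$ is a multiple of $\boldsymbol\eta$, and $\eta'_1=\eta_1$ gives equality. □

## D.3 Proof of Theorem 3(b)

Let $r\ne s$. The ratio $\ln(1-q+qr)/\ln(1-q+qs)$ is continuous in $q\in(0,1)$. Its limits at the endpoints are $(1-r)/(1-s)$ and $\ln r/\ln s$. These differ, because $\ln x/(1-x)$ is strictly monotone. So the ratio is rational for some $q\in(0,1)$, and there is a real $\theta\ne0$ with

$$(1-q+qr)^{i\theta}=(1-q+qs)^{i\theta}=1.$$

On generating functions $F(z)=\sum\eta_kz^{k-1}$, the right side of (1) acts by $F(z)\mapsto rF(t+rz)$. For $F_a(z)=(1-qz)^{-a}$,

$$rF_a(t+rz)=r(1-qt)^{-a}\,F_a\Big(\frac{rz}{1-qt}\Big).$$

Hence the coefficient sequences of $F_1$ and $F_{1+i\theta}$ satisfy (1) with the same real multipliers, at both recalls. The first sequence is the geometric distribution $\eta_k=q^{k-1}$. The second is $q^{k-1}\prod_{j<k}(1+i\theta/j)$. This product is bounded, since its squared modulus is $\prod_{j<k}(1+\theta^2/j^2)$. For small $\varepsilon>0$,

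$$\eta'_k=q^{k-1}\Big(1+\varepsilon\,\mathrm{Im}\prod_{j<k}(1+i\theta/j)\Big)$$

therefore decreases from 1 to 0 and has the same k-recalls at $r$ and $s$. It differs from $\boldsymbol\eta$, because $\eta'_2=q(1+\varepsilon\theta)$. □

## D.4 Proof of Theorem 3(c)

Write the recalls as $1-t_i$, with rational $0<t_1<t_2<t_3<1$ and $t_1+t_3=2t_2$. Put $t_0=0$. By part (a), identification can fail only if $q>0$ and all three periods are commensurable. In that case there are $z\in(0,1)$ and integers $0=n_0<n_1<n_2<n_3$ with

$$z^{n_i}=1-qt_i\qquad(i=0,1,2,3).$$

The arithmetic progression gives $z^{n_3-n_1}-2z^{n_2-n_1}+1=0$. So $z$ is a nonzero algebraic integer, and the product of its conjugates is a nonzero integer. Since $z<1$, some conjugate $\zeta$ has $|\zeta|>1$.

We have $q=(1-z^{n_1})/t_1\in\mathbb Q(z)$. The embedding $z\mapsto\zeta$ fixes each $t_i$, so $\zeta^{n_i}=1-q't_i$ for some complex $q'$.

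Now consider the polynomial

$$P(x)=\sum_{i=0}^3\frac{x^{n_i}}{\prod_{j\ne i}(t_i-t_j)} .$$

It is the third divided difference of the values $x^{n_i}$ at the nodes $t_i$. It vanishes whenever these values are given by a polynomial of degree at most two in $t_i$. This happens at

$$x=z^2,\qquad x=z,\qquad x=1,\qquad x=|\zeta|^2,$$

where the values are $(1-qt_i)^2$, $1-qt_i$, $1$ and $|1-q't_i|^2$, respectively. These are four distinct positive roots. By Descartes' rule of signs, a polynomial with four nonzero terms has at most three, a contradiction. □
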